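# Limits of the Positive Small-Gain Theorem for ReLU Recurrent Neural Networks: A Sharp √2 Bound for Magnitude-Only Stability Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive small-gain theorem of Ebihara et al. certifies a discrete-time recurrent neural network with rectified linear units when its stable linear part $G$ has $l_2$ gain $\|G\|_{2+}<1$ on nonnegative inputs. This test depends only on the magnitude $G^*G$ of the frequency response. We study how far it can be improved by any test with this property. For any number of neurons, every network with $\|G\|_{2+}>\sqrt2$ is destabilized by some stable all-pass filter, and the constant $\sqrt2$ cannot be lowered. For one neuron we find the exact threshold. It is the largest *mean* of $|G|$ over the spectrum of a nonnegative signal, whereas $\|G\|_{2+}$ is the largest *root mean square*. For several neurons we obtain exact thresholds under a scalar magnitude bound and under symmetric entrywise magnitudes. The optimal one-neuron test is not semialgebraic, even for two-tap systems. All-pass filters of order $O(\varepsilon^{-1/2})$ reach its threshold within $\varepsilon$, and this exponent is optimal.

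## I. Introduction

The small-gain theorem for linear time-invariant (LTI) loops has an exact converse. If a stable system $G$ has $l_2$ induced norm $\|G\|_2\ge1$, some LTI contraction destabilizes it [1]; see [2] for related results on phase uncertainty. Thus the condition $\|G\|_2<1$ cannot be weakened when only a magnitude bound is known.

A loop closed through rectified linear units (ReLUs) behaves differently. Ebihara, Waki, Magron, Mai, Peaucelle and Tarbouriech [3] proved that such a recurrent neural network (RNN) is stable if $\|G\|_{2+}<1$, where $\|G\|_{2+}$ is the gain on nonnegative inputs. Later work improved the computation of this norm [4], [5] and established the sharp bound $\|G\|_2\le\sqrt2\|G\|_{2+}$ [5]. Tests based on quadratic constraints, which also use phase information, were developed in [6]–[8].

The condition $\|G\|_{2+}<1$ uses only $G^*G$ on the unit circle. This paper asks how close it is to the best condition of that kind. An answer requires unstable networks with a prescribed magnitude, and there are two obstacles to constructing them.

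(i) The nonlinearity is fixed and the perturbation must be LTI. The classical converse for nonlinear plants [9] allows nonlinear, time-varying perturbations. The periodic counterexamples in [10] are obtained by designing the nonlinearity.

(ii) A ReLU generates harmonics. In general the loop must be closed at many frequencies at once, consistently with the signs of the signal in time.

We handle both by maximizing the quadratic form of $(G^*G)^{1/2}$ over nonnegative periodic signals. The optimality condition is a ReLU feedback equation with a noncausal linear part. Interpolation then turns its solution into a growing trajectory of a causal network. The results are as follows.

- For any number of neurons, a magnitude-only test can enlarge the gain margin $1/\|G\|_{2+}$ by at most $\sqrt2$, and this factor is attained (Theorem 1). Some enlargement is possible exactly when $\|G(1)\|_{2+}<\|G\|_{2+}$ (Theorem 2).
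- We determine the exact threshold and worst-case gain when $G^*G$ is scalar, in particular for one neuron (Theorem 3). We also determine the exact threshold when the links have independent unknown phases and symmetric magnitudes (Theorem 4).
- For one neuron, no finite semidefinite or copositive program with polynomial data expresses the optimal test (Corollary 1). Filters of order $d$ approach the threshold at the optimal worst-case rate $d^{-2}$ (Theorem 5).

The closest precursor of our variational argument is due to Hahnloser, Seung and Slotine [11]. They characterized stability of continuous-time threshold-linear networks with *static symmetric* weights by copositivity. Lemma 2 below is a standard fact about Pareto eigenvalues [12], and Lemma 3 adapts the classical "lurking isometry" proof of Nevanlinna–Pick interpolation [13]. Our sufficient conditions use only the nonnegativity and complementarity of the ReLU, as in [6]–[8]. The main new point is the matching converse.

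The notation is as follows. We write $|v|$ for the Euclidean norm, and $v\ge0$ is meant entrywise. For a real signal $w$ on $k\ge0$, its truncation after time $\tau$ is $w_\tau$, and $\hat w(\theta)=\sum_kw(k)e^{-jk\theta}$. We abbreviate $\frac1{2\pi}\int_0^{2\pi}f(\theta)\,d\theta$ to $\int f$. Transfer functions under an integral are evaluated at $e^{j\theta}$. We put

$$\mathcal S_+:=\{w\in l_2:\ w\ge0,\ \|w\|_2=1\},\qquad \|G\|_{2+}:=\sup_{w\in\mathcal S_+}\|Gw\|_2 .$$

For a matrix $M$, $\|M\|_{2+}$ is the maximum of $|Mv|$ over unit vectors $v\ge0$. Every $w\in\mathcal S_+$ has nonnegative autocorrelations:

$$r_k:=\int|\hat w|^2\cos k\theta=\sum_tw(t)^Tw(t+k)\ge0. \tag{1}$$

An $N$-periodic sequence $p:\mathbb Z\to\mathbb R^m$ is identified with a vector in $\mathbb R^{Nm}$. We write

$$\theta_l:=\frac{2\pi l}N,\qquad \hat p_l:=\sum_{k=0}^{N-1}p(k)e^{-jk\theta_l},\qquad p^\rho(k):=\rho^kp(k).$$

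All LTI systems are real, causal, finite-dimensional and stable. For $\rho>1$ they act on the two-sided sequence $p^\rho$ by convolution. A square system $U$ is *all-pass* if $U^*U=I$ on the unit circle. Its order is its McMillan degree.

## II. Magnitude Tests for RNN with ReLU

### A. Basics of RNN and Stability

The network in [3] is

$$x(k+1)=\Lambda x(k)+W_{\rm in}w(k)+v(k),\qquad w(k)=\Phi(W_{\rm out}x(k)+s(k)).$$

Here $x(0)=0$, $\Lambda$ is Schur stable, and $\Phi(y)=\max(y,0)$ acts entrywise on $\mathbb R^m$. The input $v$ reaches $\Phi$ through a stable filter, so it can be absorbed into $s$. With $G(z)=W_{\rm out}(zI-\Lambda)^{-1}W_{\rm in}$, denoted $G_0$ in [3], the network becomes

$$\Sigma(G):\quad w=\Phi(Gw+s).$$

Let $\Gamma(G)\in[0,\infty]$ be the infimum of all $c$ such that $\|w_\tau\|_2\le c\|s_\tau\|_2$ for all $s$ and $\tau$. We call $\Sigma(G)$ *stable* if $\Gamma(G)<\infty$, and *unstable* otherwise. This is equivalent to the finite gain $l_2$ stability used in [3].

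Unless stated otherwise, $G$ is a nonzero, strictly proper $m\times m$ system.

### B. Problem Description

**Definition 1.** A *magnitude test* is a sufficient condition for stability of $\Sigma(G)$ that depends only on the function $\theta\mapsto G(e^{j\theta})^*G(e^{j\theta})$. We also define

$$\mu(G):=\sup\{\gamma>0:\ \Sigma(UG/\gamma)\text{ is unstable for some all-pass }U\},$$

with $\sup\emptyset=0$.

A magnitude test cannot distinguish $G$ from $UG$. Hence, if it accepts $\kappa G$ for all $0<\kappa<\bar\kappa$, its *gain margin* $\bar\kappa$ is at most $1/\mu(G)$. The condition in [3, Theorem 3] is a magnitude test with margin $1/\|G\|_{2+}$.

To estimate $\mu(G)$, let $M_G(\theta):=(G(e^{j\theta})^*G(e^{j\theta}))^{1/2}$ and

$$\lambda(G):=\sup_{w\in\mathcal S_+}\int\hat w^*M_G\hat w,\qquad \nu(G):=\sup_{w\in\mathcal S_+}\int|\hat w|\,|G\hat w|. \tag{2}$$

Both quantities depend only on $G^*G$. By continuity, finitely supported signals suffice in these suprema.

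### C. Basic Properties

The first lemma gives stability. The other two are used to construct unstable networks.

**Lemma 1.** Let $K$ be strictly proper, and suppose $\langle w,Kw\rangle\le c<1$ for all $w\in\mathcal S_+$. Then $\Gamma(K)\le1/(1-c)$.

*Proof of Lemma 1:* We have $|\Phi(y)|^2=\Phi(y)^Ty$. By causality, every trajectory of $\Sigma(K)$ therefore satisfies

$$\|w_\tau\|_2^2=\langle w_\tau,Kw_\tau\rangle+\langle w_\tau,s_\tau\rangle\le c\|w_\tau\|_2^2+\|w_\tau\|_2\|s_\tau\|_2 .\qquad∎$$

**Lemma 2.** Let $H$ be a real symmetric matrix. Suppose $p$ maximizes $p^THp$ over nonnegative unit vectors, with maximum $h>0$. Then $\Phi(Hp)=hp$.

*Proof of Lemma 2:* The function $x^THx-h|x|^2$ is nonpositive on the nonnegative orthant and vanishes at $p$. Hence $Hp-hp\le0$, with equality in every entry where $p$ is positive. ∎

**Lemma 3.** Let $G$ be an $m\times m$ system, possibly zero. Let $p,q:\mathbb Z\to\mathbb R^m$ be $N$-periodic, and suppose that for some $0\le c<1$,

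$$|\hat q_l|\le c\,|G(e^{j\theta_l})\hat p_l|\qquad(l=0,\dots,N-1). \tag{3}$$

Then, for every $\rho>1$ sufficiently close to $1$, there is an $m\times m$ all-pass system $U$ of order at most $N$ with $UGp^\rho=q^\rho$.

Lemma 3 is proved in the appendix.

A growing two-sided trajectory yields instability in the following way. Suppose $p\ne0$, $\rho>1$ and $p^\rho=\Phi(Kp^\rho)$ on $\mathbb Z$, with $K$ strictly proper. Put

$$s_0:=\big(K(p^\rho\mathbf 1_{k<0})\big)\big|_{k\ge0}\in l_2. \tag{4}$$

The response of $\Sigma(K)$ to $s_0$ is $p^\rho|_{k\ge0}$, which grows exponentially. Thus $\Sigma(K)$ is unstable.

## III. Converse of the Positive Small-Gain Theorem

### A. Basic Results

The following theorem holds for every $G$ and every number of neurons.

**Theorem 1.**

(a) For every $0<\gamma<\lambda(G)$, there are an all-pass system $U$, a nonzero periodic sequence $p\ge0$ and $\rho>1$ such that

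$$\Phi(UGp^\rho)=\gamma p^\rho. \tag{5}$$

In particular, $\Sigma(UG/\gamma)$ is unstable.

(b) If $\nu(G)<1$, then $\Gamma(K)\le1/(1-\nu(G))$ for every strictly proper $m\times m$ system $K$ with $K^*K\preceq G^*G$ on the unit circle.

(c) We have

$$\frac{\|G\|_2}2\le\frac{\|G\|_{2+}}{\sqrt2}\le\lambda(G)\le\mu(G)\le\nu(G)\le\|G\|_{2+}. \tag{6}$$

For $G=-z^{-1}(1-z^{-1})^2I_m$, the first five quantities in (6) all equal $2$.

*Proof of Theorem 1:* (a) For $N\ge1$, let $H_N$ act on $N$-periodic sequences by $\hat p_l\mapsto M_G(\theta_l)\hat p_l$. The matrix $M_G(\theta)$ is Hermitian and $M_G(-\theta)=\overline{M_G(\theta)}$, so $H_N$ is real and symmetric. Define

$$\lambda_N:=\max_{p\ge0,\ |p|=1}p^TH_Np=\max_{p\ge0,\ |p|=1}\frac1N\sum_{l=0}^{N-1}\hat p_l^*M_G(\theta_l)\hat p_l. \tag{7}$$

Take a finitely supported $w\in\mathcal S_+$. For large $N$, its first $N$ samples form an admissible $p$ with $\hat p_l=\hat w(\theta_l)$. The sum in (7) is then a Riemann sum for $\int\hat w^*M_G\hat w$. Hence $\liminf_N\lambda_N\ge\lambda(G)$.

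Fix any $N$ with $\lambda_N>\gamma$, and let $p$ attain (7). Put $q:=(\gamma/\lambda_N)H_Np$. Lemma 2 gives $\Phi(q)=\gamma p$. Since $|M_G(\theta)x|=|G(e^{j\theta})x|$ for every $x$, we also have

$$|\hat q_l|=\frac\gamma{\lambda_N}\,|G(e^{j\theta_l})\hat p_l|.$$

Lemma 3 provides $\rho>1$ and an all-pass $U$ of order at most $N$ with $UGp^\rho=q^\rho$. Positive homogeneity of $\Phi$ gives (5). Instability follows by using the input (4) with $K=UG/\gamma$.

(b) For $w\in\mathcal S_+$,

$$\langle w,Kw\rangle\le\int|\hat w|\,|K\hat w|\le\int|\hat w|\,|G\hat w|\le\nu(G),$$

so Lemma 1 applies.

(c) The first inequality is the bound of [5]. Indeed, splitting $w$ into its positive and negative parts gives

$$\|Gw\|_2\le\|G\|_{2+}\big(\|\Phi(w)\|_2+\|\Phi(-w)\|_2\big)\le\sqrt2\,\|G\|_{2+}\|w\|_2 .$$

Next, $M_G^2\preceq\|G\|_2M_G$ implies

$$\|G\|_{2+}^2\le\|G\|_2\,\lambda(G)\le\sqrt2\,\|G\|_{2+}\lambda(G),$$

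which is the second inequality. The third follows from (a), the fourth from (b) applied to $G/\gamma$, and the last from the Cauchy–Schwarz inequality.

For the stated example, $M_G=(2-2\cos\theta)I_m$. Hence $\|G\|_2=4$, and (1) gives $\nu(G)=\sup_{w\in\mathcal S_+}(2-2r_1)\le2$. The claim now follows from (6). ∎

Consequently, no magnitude test accepts even one system with $\|G\|_{2+}>\sqrt2$ or with $\|G\|_2>2$. The magnitude test $\nu(G)<1$ accepts systems arbitrarily close to both limits. It also accepts every system with $\|G\|_{2+}<1$.

### B. Exactness of the Positive Small-Gain Condition

We next identify the systems whose margin $1/\|G\|_{2+}$ cannot be enlarged at all.

**Theorem 2.** The following are equivalent:

(a) $\mu(G)=\|G\|_{2+}$.

(b) $\nu(G)=\|G\|_{2+}$.

(c) $\|G(1)\|_{2+}=\|G\|_{2+}$.

*Proof of Theorem 2:* Let $p\ge0$ be a unit vector attaining $\|G(1)\|_{2+}$. For $0<\gamma<\|G(1)\|_{2+}$, Lemma 3 with $N=1$ and $q=\gamma p$ gives (5). Therefore

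$$\|G(1)\|_{2+}\le\mu(G)\le\nu(G)\le\|G\|_{2+}.$$

This proves (c) ⇒ (a) ⇒ (b).

Assume (b), and put $\gamma:=\|G\|_{2+}$. Choose $w_n\in\mathcal S_+$ with $\int|\hat w_n||G\hat w_n|\to\gamma$. Then

$$\varepsilon_n^2:=\int\big(|G\hat w_n|-\gamma|\hat w_n|\big)^2\le2\gamma^2-2\gamma\int|\hat w_n||G\hat w_n|\longrightarrow0 .$$

Fix $L\ge1$ and let $u:=(1+z^{-1}+\dots+z^{-(L-1)})w_n$. Then $u\ge0$, and $\|u\|_2\ge\sqrt L$ by (1). The scalar filter defining $u$ has modulus at most $L$, so

$$\|Gu\|_2\ge\gamma\|u\|_2-L\varepsilon_n .$$

Write $G=G(1)+(1-z^{-1})F$ with $F$ stable. Since $(1-z^{-1})u=(1-z^{-L})w_n$, we also have

$$\|Gu\|_2\le\|G(1)\|_{2+}\|u\|_2+2\|F\|_2 .$$

Combining the two estimates gives

$$\gamma-\|G(1)\|_{2+}\le\frac{L\varepsilon_n+2\|F\|_2}{\sqrt L}.$$

Letting $n\to\infty$ and then $L\to\infty$ proves (c). ∎

Condition (c) holds, for instance, when $\Lambda=0$. Whenever it fails, the test $\nu(G)<1$ has a strictly larger margin than the test $\|G\|_{2+}<1$.

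## IV. Optimal Magnitude Tests

### A. Exact Threshold for Scalar Magnitudes

The two quantities in (2) coincide when the magnitude is scalar.

**Theorem 3.** Suppose $M_G(\theta)=g(\theta)I_m$ for a scalar function $g$, as is always the case when $m=1$. Then

$$\mu(G)=\sup_{w\in\mathcal S_+}\int g\,|\hat w|^2,\qquad\text{whereas}\qquad\|G\|_{2+}=\sup_{w\in\mathcal S_+}\Big(\int g^2|\hat w|^2\Big)^{1/2}. \tag{8}$$

Moreover, let $\mathcal B$ be the set of strictly proper $m\times m$ systems $K$ with $\sigma_{\max}(K(e^{j\theta}))\le g(\theta)$ for all $\theta$. Then

$$\sup_{K\in\mathcal B}\Gamma(K)=\sup_{U\text{ all-pass}}\Gamma(UG)=\begin{cases}1/(1-\mu(G))&\text{if }\mu(G)<1,\\ \infty&\text{if }\mu(G)\ge1.\end{cases} \tag{9}$$

*Proof of Theorem 3:* Both integrands in (2) equal $g|\hat w|^2$. Thus (8) follows from (6) and Parseval's identity. The upper bound in (9) is Theorem 1(b).

For the lower bound, take $0<\gamma<\min\{\mu(G),1\}$ and choose $U,p,\rho$ as in (5). Then

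$$p^\rho=\Phi\big(UGp^\rho+(1-\gamma)p^\rho\big).$$

Indeed, the argument of $\Phi$ equals $p^\rho$ in the entries where $p^\rho$ is positive, and is nonpositive in the others.

Hence $w:=p^\rho|_{k\ge0}$ is the response of $\Sigma(UG)$ to $s=s_0+(1-\gamma)w$, where $s_0$ is given by (4) with $K=UG$. Since $s_0\in l_2$ and $\|w_\tau\|_2\to\infty$, we obtain $\Gamma(UG)\ge1/(1-\gamma)$. Finally, $UG\in\mathcal B$, and we let $\gamma$ increase to $\min\{\mu(G),1\}$. ∎

For one neuron, the optimal test is therefore the positive small-gain condition applied to the *square root* of the Bode magnitude. It accepts $G$ when $\mu(G)<1$, and by Theorem 1(a) no magnitude test accepts $G$ when $\mu(G)>1$.

By (1), a convex sufficient condition for $\mu(G)<1$ in Theorem 3 is the existence of $q_1,\dots,q_L\ge0$ with

$$g(\theta)+\sum_{k=1}^Lq_k\cos k\theta<1\qquad\text{for all }\theta .$$

The identity $\mu=\lambda$ can fail for matrix magnitudes. For $G=z^{-1}\begin{bmatrix}1&-1\\0&0\end{bmatrix}$ we have $\lambda(G)=1/\sqrt2$, while Theorem 2 gives $\mu(G)=1$.

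### B. Exact Threshold for Symmetric Entrywise Magnitudes

Suppose now that the magnitude of each link is known but its phase is not. Define $\mu_{\rm e}(G)$ as in Definition 1, with $UG$ replaced by the matrix $[U_{ik}G_{ik}]$, where the $U_{ik}$ are arbitrary scalar all-pass systems.

**Theorem 4.** If $|G_{ik}|=|G_{ki}|$ on the unit circle for all $i,k$, then

$$\mu_{\rm e}(G)=\sup_{w\in\mathcal S_+}\int\sum_{i,k=1}^m|G_{ik}|\,|\hat w_i|\,|\hat w_k|. \tag{10}$$

*Proof of Theorem 4:* The right-hand side bounds $\langle w,Kw\rangle$ on $\mathcal S_+$ for every $K=[U_{ik}G_{ik}]$. Lemma 1 therefore gives "$\le$".

Let $\gamma>0$ be smaller than the right-hand side. Choose a finitely supported $w\in\mathcal S_+$ for which the integral exceeds $\gamma$. Put $u_i:=\hat w_i/|\hat w_i|$, with $u_i:=0$ where $\hat w_i=0$, and define

$$M_{ik}(\theta):=|G_{ik}(e^{j\theta})|\,u_i(\theta)\overline{u_k(\theta)} .$$

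The matrix $M(\theta)$ is Hermitian by the symmetry assumption, and $M(-\theta)=\overline{M(\theta)}$. Also, $\hat w^*M\hat w$ equals the integrand in (10), which is continuous in $\theta$.

Let $H$ be the real symmetric operator $\hat p_l\mapsto M(\theta_l)\hat p_l$ on $N$-periodic sequences. By the Riemann sum argument used for Theorem 1, the maximum $h$ of $p^THp$ over nonnegative unit vectors exceeds $\gamma$ for large $N$. By Lemma 2, a maximizer $p$ satisfies $\Phi(Hp)=hp$.

Let $p_k$ be the $k$-th channel of $p$, and let $H_{ik}$ be the block of $H$ from channel $k$ to channel $i$. The real scalar sequences $p_k$ and $q_{ik}:=(\gamma/h)H_{ik}p_k$ satisfy (3) for $G_{ik}$ with $c=\gamma/h$. Apply Lemma 3 to all entries with a common $\rho$. This gives $K=[U_{ik}G_{ik}]$ with $Kp^\rho=(\gamma/h)(Hp)^\rho$. Thus $\Phi(Kp^\rho)=\gamma p^\rho$, and $\Sigma(K/\gamma)$ is unstable. ∎

### C. Examples

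First consider $G=-z^{-1}(1-z^{-1})^2$, for which $\mu(G)=2$. The response of $\Sigma(\kappa G)$, $\kappa>0$, to a unit impulse is $w(2k)=(2\kappa)^k$, $w(2k+1)=0$. This network is therefore stable exactly when $\kappa<1/2$. Here the optimal magnitude test is exact for the network itself.

Next consider $G_{a,b}=az^{-1}-bz^{-2}$ with $a,b>0$. We have

$$|G_{a,b}(e^{j\theta})|=\sqrt{a^2+b^2}\,\sqrt{1-t\cos\theta},\qquad t:=\frac{2ab}{a^2+b^2}\le1 .$$

The series $\sqrt{1-x}=1-\sum_{n\ge1}c_nx^n$ has $c_n>0$ and $\sum c_n=1$. Each $\cos^n\theta$ has nonnegative Fourier coefficients. Hence all nonconstant Fourier coefficients of $|G_{a,b}|$ are nonpositive, and the same is clear for $|G_{a,b}|^2$. By (1), a unit impulse attains both suprema in (8):

$$\mu(G_{a,b})=\int|a-be^{j\theta}|,\qquad\|G_{a,b}\|_{2+}=\sqrt{a^2+b^2}. \tag{11}$$

In particular, $\mu(G_{1,1})=4/\pi$. The resulting gain margins are as follows.

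| $G$ | Standard small gain | Positive small gain [3] | Optimal magnitude test |
|---|---|---|---|
| $-z^{-1}(1-z^{-1})^2$ | $1/4$ | $1/(2\sqrt2)$ | $1/2$ |
| $z^{-1}-z^{-2}$ | $1/2$ | $1/\sqrt2$ | $\pi/4$ |

Formula (11) also restricts the form that an optimal test can take.

**Corollary 1.** There is no semialgebraic set $S\subset\mathbb R^2$ such that, for all $a,b>0$,

$$\mu(G_{a,b})<1\ \Longrightarrow\ (a,b)\in S\ \Longrightarrow\ \mu(G_{a,b})\le1 .$$

In particular, no such set is described by the feasibility of finitely many linear matrix inequalities on semidefinite or copositive cones with coefficients polynomial in $(a,b)$.

*Proof of Corollary 1:* By the Tarski–Seidenberg theorem [14], sets defined by real quantifiers and finitely many polynomial inequalities are semialgebraic. So the second claim follows from the first.

If $S$ existed, then

$$f(b):=\mu(G_{1,b})=\big(\sup\{\kappa>0:\ (\kappa,\kappa b)\in S\}\big)^{-1}$$

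would be semialgebraic on $(0,1)$, and so would $f''$. Parseval's identity applied to $(1-be^{j\theta})^{1/2}$ gives

$$f(b)=\sum_{n\ge0}\binom{1/2}{n}^2b^{2n},\qquad\binom{1/2}{n}^2\sim\frac1{4\pi n^3}.$$

Hence $f''(b)\sim\pi^{-1}\log(1/(1-b))$ as $b\uparrow1$. However, by Puiseux expansion, a semialgebraic function tending to infinity at $1$ is asymptotic to $C(1-b)^{-r}$ for some $C,r>0$. This is a contradiction. ∎

### D. Order of Destabilizing Filters

For a scalar linear loop, an all-pass filter of order at most one attains the threshold $\|G\|_2$, because only the phase at the peak frequency has to be matched. With a ReLU, no fixed order suffices in general. Define $\mu_d(G)$ as in Definition 1, with $U$ restricted to order at most $d$.

**Theorem 5.** Let $m=1$.

(a) For every $G(z)=\sum_{k\ge1}g_kz^{-k}$ and every $d\ge2$,

$$0\le\mu(G)-\mu_d(G)\le\frac{\pi^2}{2d^2}\sum_{k\ge1}k^2|g_k| .$$

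(b) For $G=z^{-1}-z^{-2}$ and every $d\ge0$,

$$\mu(G)-\mu_d(G)\ge\frac1{100(d+2)^2}.$$

The proof is in the appendix.

## V. Conclusion and Future Works

Among magnitude tests, the gain margin of the positive small-gain theorem is within a factor $\sqrt2$ of optimal for every network, and this factor is attained. For one neuron, the whole loss is the difference between a root mean square and a mean. Two questions are not settled here.

*1) General Matrix Magnitudes:* For general $G^*G$, we locate $\mu(G)$ only between $\max\{\lambda(G),\|G(1)\|_{2+}\}$ and $\nu(G)$. We have no analogue of (8) in that case, and no analogue of (10) without symmetry.

*2) Optimized Scalings:* Our results apply to $D^{-1}GD$ for each fixed positive diagonal matrix $D$. Optimizing over $D$, as in the scaled test of [3], uses more information than $G^*G$, and so do the tests in [6]–[8]. The $\sqrt2$ limit does not apply to these tests.

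## Appendix

### Proof of Lemma 3

Put $\zeta_l:=\rho e^{j\theta_l}$, $\alpha_l:=G(\zeta_l)\hat p_l/N$ and $\beta_l:=\hat q_l/N$. The real sequences $a:=Gp^\rho$ and $b:=q^\rho$ are

$$a(k)=\sum_l\zeta_l^k\alpha_l,\qquad b(k)=\sum_l\zeta_l^k\beta_l .$$

Fix $c'\in(c,1)$. For $\rho$ close to $1$, we have $|\beta_l|\le c'|\alpha_l|$ for all $l$. This is trivial if $\beta_l=0$, and otherwise it follows from (3) by continuity.

Consider the Hermitian $N\times N$ matrix

$$\Pi_{il}:=\frac{\alpha_i^*\alpha_l-\beta_i^*\beta_l}{\bar\zeta_i\zeta_l-1}.$$

For $i\ne l$, the denominator has modulus at least $|e^{j(\theta_l-\theta_i)}-1|$. Hence $|\Pi_{il}|\le C_N|\alpha_i||\alpha_l|$ for a constant $C_N$ depending only on $N$. For $x\in\mathbb C^N$, it follows that

$$x^*\Pi x\ge\Big(\frac{1-c'^2}{\rho^2-1}-NC_N\Big)\sum_l|\alpha_l|^2|x_l|^2 .$$

Thus $\Pi\succeq0$ for every $\rho>1$ sufficiently close to $1$. Fix such a $\rho$.

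Summing geometric series gives, for $k,k'\in\mathbb Z$,

$$R(k,k'):=\sum_{t\ge1}\big[a(k-t)^Ta(k'-t)-b(k-t)^Tb(k'-t)\big]=\sum_{i,l}\bar\zeta_i^{\,k}\,\Pi_{il}\,\zeta_l^{k'} .$$

The kernel $R$ is therefore real, positive semidefinite, and of some rank $r\le N$. Write $R(k,k')=\xi(k)^T\xi(k')$, where the vectors $\xi(k)$ span $\mathbb R^r$. Since $R(k,k)=O(\rho^{2k})$, we have $\xi(k)\to0$ as $k\to-\infty$.

The definition of $R$ gives

$$\xi(k+1)^T\xi(k'+1)+b(k)^Tb(k')=\xi(k)^T\xi(k')+a(k)^Ta(k').$$

Two families in $\mathbb R^{r+m}$ with the same inner products are related by an orthogonal matrix. Hence there is a real orthogonal matrix such that

$$\begin{bmatrix}\xi(k+1)\\b(k)\end{bmatrix}=\begin{bmatrix}A&B\\C&D\end{bmatrix}\begin{bmatrix}\xi(k)\\a(k)\end{bmatrix}\qquad(k\in\mathbb Z). \tag{12}$$

We claim that $A$ is Schur stable. Its norm is at most one. Suppose $v^*A=\omega v^*$ with $|\omega|=1$. Then $AA^T+BB^T=I$ gives $v^*B=0$, so $|v^*\xi(k)|$ is independent of $k$. Letting $k\to-\infty$ shows that this value is zero. Since the $\xi(k)$ span $\mathbb R^r$, we get $v=0$, which proves the claim.

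Thus $U(z):=D+C(zI-A)^{-1}B$ is stable and has order at most $N$. It is all-pass because its realization matrix is orthogonal. Iterating (12) backward gives $\xi(k)=\sum_{t\ge1}A^{t-1}Ba(k-t)$. Hence $b=Ua$, that is, $q^\rho=UGp^\rho$. ∎

### Proof of Theorem 5

**(a)** Put $N:=d$. The proof of Theorem 1(a) shows that $\mu_N(G)\ge\lambda_N$. We estimate $\lambda_N$ using the classical Fejér–Korovkin window

$$\chi(k):=\sqrt{2/N}\,\sin(\pi k/N)\quad(1\le k\le N-1),\qquad\chi(k):=0\quad\text{otherwise}.$$

It satisfies $\sum_k\chi(k)^2=1$ and $\sum_k\chi(k)\chi(k+1)=1-\eta$, where

$$\eta:=1-\cos(\pi/N)\le\frac{\pi^2}{2N^2}.$$

For a frequency $\varphi$, define

$$c_l(\varphi):=\frac1N|\hat\chi(\theta_l-\varphi)|^2,\qquad\omega_l:=e^{-j(\theta_l-\varphi)} .$$

The trigonometric polynomial $|\hat\chi|^2$ has degree at most $N-2$. Summation over $l=0,\dots,N-1$ therefore gives

$$\sum_lc_l=1,\qquad\sum_lc_l\omega_l=1-\eta,\qquad\sum_lc_l|\omega_l-1|^2=2\eta .$$

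For $|\omega|=1$ and $k\ge1$, we have $|\omega^k-1-k(\omega-1)|\le\binom k2|\omega-1|^2$. Consequently,

$$\Big|\sum_lc_l\omega_l^k-1\Big|\le k\eta+k(k-1)\eta=k^2\eta .$$

Since $G(e^{j\theta_l})=\sum_kg_ke^{-jk\varphi}\omega_l^k$, it follows that

$$\sum_lc_l(\varphi)|G(e^{j\theta_l})|\ge\Big|\sum_lc_l(\varphi)G(e^{j\theta_l})\Big|\ge|G(e^{j\varphi})|-\eta\sum_kk^2|g_k|. \tag{13}$$

Let $w\in\mathcal S_+$ be finitely supported, and extend it by zero to negative times. For $t\in\mathbb Z$, let $p_t\ge0$ be the $N$-periodic sequence with $p_t(k)=\chi(k)w(k+t)$ for $0\le k<N$. Then $\sum_t|p_t|^2=1$. Parseval's identity in the variable $t$ gives

$$\frac1N\sum_t|(\hat p_t)_l|^2=\int c_l\,|\hat w|^2 .$$

By (7) and (13),

$$\lambda_N\ge\sum_tp_t^TH_Np_t=\int|\hat w|^2\sum_lc_l\,|G(e^{j\theta_l})|\ge\int|G|\,|\hat w|^2-\eta\sum_kk^2|g_k| .$$

Taking the supremum over $w$ and using (8) proves (a).

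**(b)** Let $U$ be all-pass of order at most $d$, let $w\in\mathcal S_+$, and put $n:=d+2$. Since $\mu(G)=4/\pi$, Lemma 1 reduces the claim to

$$\delta:=\frac4\pi-\langle w,UGw\rangle\ge\frac1{100n^2}. \tag{14}$$

For $0<\theta<2\pi$, write

$$(UG)(e^{j\theta})=2\sin(\theta/2)\,e^{j\psi(\theta)},\qquad\psi(\theta)=\frac\pi2-\frac{3\theta}2+\arg U(e^{j\theta}).$$

The system $U$ is a finite Blaschke product in $z^{-1}$. Its continuous argument is therefore nonincreasing and falls by at most $2\pi d$ around the circle. In particular, $\psi'\le-3/2$.

The Fourier series

$$2|\sin(\theta/2)|=\frac4\pi-\frac8\pi\sum_{k\ge1}\frac{\cos k\theta}{4k^2-1}$$

gives

$$\delta=\frac8\pi\sum_{k\ge1}\frac{r_k}{4k^2-1}+\int|G|\,(1-\cos\psi)\,|\hat w|^2. \tag{15}$$

Both terms are nonnegative. We show that they cannot both be small.

On $I:=[\pi/3,5\pi/3]$ we have $|G|\ge1$, and $\psi$ falls by at most $2\pi(d+1)$. Thus $\psi\in2\pi\mathbb Z$ at no more than $n$ points of $I$. Divide $I$ into $2n$ intervals of length $h:=2\pi/(3n)$, and select $n$ whose interiors contain none of these points. On each selected interval, let $f(\theta)$ be the distance to the nearer endpoint. Put $f:=0$ elsewhere.

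The bound on $\psi'$ gives $\operatorname{dist}(\psi,2\pi\mathbb Z)\ge3f/2$. Also, $1-\cos x\ge2x^2/\pi^2$ for $|x|\le\pi$. By (15) and the Cauchy–Schwarz inequality,

$$\delta\ge\frac9{2\pi^2}\int f^2|\hat w|^2\ge\frac9{2\pi^2}\Big(\int f\,|\hat w|^2\Big)^2. \tag{16}$$

The mean of $f$ is $nh^2/(8\pi)=\pi/(18n)$. Its distributional second derivative is a measure of total variation at most $4n$. Hence its $k$-th Fourier coefficient, $k\ne0$, has modulus at most $2n/(\pi k^2)$. The first term of (15) gives $\sum_{k\ge1}r_k/k^2\le\pi\delta/2$. Therefore

$$\int f\,|\hat w|^2\ge\frac\pi{18n}-\frac{4n}\pi\sum_{k\ge1}\frac{r_k}{k^2}\ge\frac\pi{18n}-2n\delta .$$

If (14) failed, the last expression would exceed $3/(20n)$. Then (16) would give

$$\delta>\frac{81}{800\pi^2n^2}>\frac1{100n^2},$$

a contradiction. ∎
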